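# Control Functionals for Unknown Smoothness: No Fixed Kernel Is Optimal for Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control functionals accelerate a quadrature rule by subtracting a kernel interpolant from the integrand. Their rate is known to be optimal for integrands of Sobolev order $\alpha$ when $\alpha$ does not exceed the order of the kernel, so an upper bound on the unknown smoothness must be guessed. We prove that every kernel has such a limit. Suppose that interpolation with an arbitrary strictly positive definite kernel on the cube is rate-optimal for one order on nearly uniform grids. Then there is a finite convergence rate that it exceeds for no non-zero function. Hence no kernel serves all orders, and no infinitely differentiable kernel serves any. For a broad class of radial kernels, optimality is equivalent to a doubling condition on the spectral density. We also show that a fixed kernel can make the loss grow arbitrarily slowly. Finally, an explicit mixture of Gaussians that depends on the fill distance is optimal for all orders at once, on every design.

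## 1 Introduction

Let $f$ be a function on $\Omega=[0,1]^d$ whose integral $I[f]$ is required, and let $Q$ be a quasi-Monte Carlo (QMC) or other quadrature rule designed for the Sobolev space $H^\beta$, with $\beta>d/2$. Oates and Girolami [7] proposed to interpolate $f$ with a kernel $K$ on a training set $U$, and to apply $Q$ only to the difference between $f$ and its interpolant $f_U$. If $f\in H^\alpha$ with $\alpha\ge\beta$, and $U$ has fill distance $h$, the resulting control functional (CF) estimator attains the optimal rate as soon as $Q$ is optimal for $H^\beta$ and

$$\|f-f_U\|_{H^\beta}\le C\,h^{\alpha-\beta}\|f\|_{H^\alpha}.\tag{1}$$

The attraction is that $\alpha$ need not be known. However, Eqn. 1 is obtained in [7] from a kernel of finite order $\alpha_U\ge\alpha$, and $C$ contains a power of the mesh ratio of $U$. Three questions arise:

- **(Q1)** Does some kernel satisfy Eqn. 1 for every $\alpha$?
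- **(Q2)** Which kernels satisfy it for a given $\alpha$?
- **(Q3)** Can the upper bound $\alpha_U$ and the mesh ratio both be removed?

Earlier work starts from a kernel of known smoothness. Eqn. 1 for Sobolev kernels is the escape theorem of Narcowich, Ward and Wendland [5], which builds on [2] and was carried over to quadrature and Gaussian processes in [3, 17]. Saturation theorems [12, 16] show that such kernels cannot converge beyond a finite rate. At the other extreme, [9] proves that exponential convergence from equispaced samples is incompatible with stability. That result does not exclude convergence of every algebraic order. The trade-off in [11] relates the error to the conditioning of the Gram matrix, and does not bound the interpolation operator from below. Rules that are optimal for all orders do exist [4, 14], but they prescribe their own nodes and are not kernel methods.

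This paper answers (Q1) negatively, with no structural assumption on the kernel (Theorem 1). The main step shows that Eqn. 1, for a single $\alpha$, forces the kernel to have finite smoothness. We answer (Q3) positively by letting the kernel depend on $h$ (Theorem 2), and we answer (Q2) for a broad class of radial kernels (Theorem 3). Theorem 4 shows that the answer to (Q1) is sharp.

## 2 Background

**Notation.** Fix $\beta>d/2$ and put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. On $\mathbb R^d$ we use the norms $\|F\|_{s,\mathbb R^d}^2=\int\langle\omega\rangle^{2s}|\hat F|^2$. The space $H^s$ consists of restrictions to $\Omega$, with the quotient norm $\|\cdot\|_s$. The Euclidean norm of a vector is $|\cdot|$. For a finite set $U\subset\Omega$, we write $h(U)=\sup_{x\in\Omega}\min_{u\in U}|x-u|$ for the fill distance and $q(U)$ for half the minimal distance between its points. The mesh ratio is $h(U)/q(U)\ge1$.

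A *kernel* is a symmetric, strictly positive definite function $K$ on $\Omega\times\Omega$ with $K(\cdot,x)\in H^\beta$ for each $x$. Its Gram matrix on $U$ is $K_U$, with least eigenvalue $\lambda(U)$. The interpolant is $f_U=K(\cdot,U)K_U^{-1}f|_U$.

If $K(x,y)=\int e^{i\omega\cdot(x-y)}\sigma(\omega)\,d\omega$ with $\sigma>0$, put $\mathcal N(F)^2=\int|\hat F|^2/\sigma$. Interpolation is then an orthogonal projection [15], so that

$$\mathcal N(F-F_U)\le\mathcal N(F).\tag{2}$$

Multiplying $\sigma$ by a constant does not change the interpolant.

**Control Functional Error Analysis.** The CF estimator is $E[f]=I[f_U]+Q[f-f_U]$. If $e(Q)$ is the worst case error of $Q$ on the unit ball of $H^\beta$, then

$$|E[f]-I[f]|=|(Q-I)[f-f_U]|\le e(Q)\,\|f-f_U\|_\beta .\tag{3}$$

With $N$ evaluations, the best possible rates on $H^\alpha$ are $N^{-\alpha/d}$ for deterministic methods and $N^{-\alpha/d-1/2}$ for randomised ones [6].

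**Sobolev Spaces.** We use three standard facts. A set is *$m$-separated* if its points are at least $1/m$ apart in the maximum norm, where $m\ge1$.

(F1) If $s>d/2$, $0\le r\le s$, and $g\in H^s$ vanishes on $U$, then $\|g\|_r\le C\,h(U)^{s-r}\|g\|_s$, with $C=C(d,r,s)$. The case $r=0$ is in [1], and the rest follows by interpolation.

(F2) Put $\gamma=\frac12\min(1,\beta-d/2)$ and $[g]_m=m^{d/2}(\|g\|_0+m^{-\beta}\|g\|_\beta)$. If $\{z_i\}\subset\Omega$ is $m$-separated, $z_i'\in\Omega$ and $|z_i-z_i'|_\infty\le t/m$ with $t\le1$, then

$$\sum_i g(z_i)^2\le C[g]_m^2,\qquad \sum_i\big(g(z_i)-g(z_i')\big)^2\le Ct^{2\gamma}[g]_m^2 .$$

This is the rescaled embedding $H^\beta\subset C^\gamma$, summed over cubes of side $1/m$ with bounded overlap.

(F3) Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(0)=1$. If $U$ is $m$-separated, then $\sum_u a_u\psi(m(\cdot-u))$ takes the values $a$ on $U$. Its norm in $H^s(\mathbb R^d)$ is at most $C_sm^{s-d/2}|a|$ for every $s\ge0$.

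## 3 Methodology

**Nearly Uniform Grids.** Let $0<\varepsilon\le1$ and let $m\ge2$ be an integer. An *$(\varepsilon,m)$-grid* is a product $U=V_1\times\dots\times V_d$ of finite subsets of $(0,1)$ such that all gaps in each $V_i\cup\{0,1\}$ lie in $[1/m,(1+\varepsilon)/m]$. It has fewer than $m^d$ points, fill distance comparable to $1/m$, and mesh ratio at most $4\sqrt d$. The uniform grid is $G_m=\{1/m,\dots,(m-1)/m\}^d$.

We measure the residual only through quantities that a quadrature rule could see. For $\alpha\ge\beta$ put

$$\Lambda_\alpha(U,m)=m^{\alpha-\beta}\sup_{f,\nu}|\nu(f-f_U)|.$$

The supremum is over $\|f\|_\alpha\le1$ and over linear combinations $\nu$ of at most $2m^d$ point evaluations that have norm at most one on $H^\beta$.

*Assumption 1 (optimality at order $\alpha$):* There are $\varepsilon$, $\Lambda$ and $m_0$ such that $\Lambda_\alpha(U,m)\le\Lambda$ for all $(\varepsilon,m)$-grids with $m\ge m_0$.

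This holds whenever Eqn. 1 holds uniformly over such grids, for some $\varepsilon>0$, however small.

**Theory: Fixed Kernels.** The first lemma turns Assumption 1 into bounds for the interpolant of arbitrary data.

**Lemma 1.** *Under Assumption 1 there is $B\ge1$, with $B\le C(d,\alpha,\beta)(1+\Lambda)$, such that the following holds. Let $U,U'$ be $(\varepsilon,m)$-grids with $m\ge m_0$, and let $p$ be the kernel interpolant of data $a\in\mathbb R^U$. Then:*

*(i) $\sum_{x\in U'}p(x)^2\le B^2|a|^2$.*

*(ii) If $u\mapsto u'$ is a bijection from $U$ to $U'$ with $|u-u'|_\infty\le t/m$ and $t\le1$, then $\sum_u(p(u')-a_u)^2\le B^2t^{2\gamma}|a|^2$.*

*Proof.* Let $f$ be the function in (F3), so that $p=f_U$ and $[f]_m\le C|a|$. By Assumption 1 and the Hahn–Banach theorem, there is $g\in H^\beta$ that agrees with $f-p$ on $U\cup U'$ and satisfies

$$\|g\|_\beta\le\Lambda m^{\beta-\alpha}\|f\|_\alpha\le C\Lambda m^{\beta-d/2}|a|.$$

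Since $g$ vanishes on $U$, (F1) gives $[g]_m\le C\Lambda|a|$. Now apply (F2) to $f-g$, which agrees with $p$ on $U\cup U'$. ∎

The second lemma compares the least eigenvalues of two designs.

**Lemma 2.** *Let $v$ be a unit eigenvector of $K_{U'}$ for $\lambda(U')$. Suppose that the interpolant $p$ of some $a\in\mathbb R^U$ with $|a|\le1$ satisfies $\sum_{x\in U'}v_xp(x)\ge\frac12$. Then $\lambda(U')\ge\lambda(U)/4$.*

*Proof.* The Cauchy–Schwarz inequality for the form defined by $K$ gives

$$\tfrac14\le\big(v^\top K(U',U)K_U^{-1}a\big)^2\le(v^\top K_{U'}v)(a^\top K_U^{-1}a)\le\lambda(U')/\lambda(U).\qquad∎$$

We can now state the main result.

**Theorem 1.** *Let $K$ be any kernel that satisfies Assumption 1 for some $\alpha\ge\beta$. Then there is a number $\tau\le C(d,\alpha,\beta)\,\varepsilon^{-1}(1+\Lambda)^{2+1/\gamma}$ such that:*

*(a) $\lambda(G_m)\ge c\,m^{-\tau}$ for some $c>0$ and all $m\ge2$.*

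*(b) $K\notin C^{2r}(\Omega\times\Omega)$ for any integer $r>\tau/2$.*

*(c) If $f$ is continuous and $\|f-f_{G_m}\|_\infty=O(m^{-s})$ for some $s>2\tau+d$, then $f=0$.*

*Proof.* We coarsen $G_m$ in places where its bottom eigenvector has little mass, and then slide the nodes back to a uniform grid. Each operation costs only a constant factor in the least eigenvalue. Put

$$k=\lceil1/\varepsilon\rceil+1,\qquad L=\lceil16dB^2\rceil,\qquad T=\lceil2(2B)^{1/\gamma}\rceil,\qquad m_1=\max(kL,m_0).$$

For $m\ge m_1$, let $b=\lfloor m/(kL)\rfloor$ and $m'=m-b$.

*Step 1: thinning.* Divide $[0,1]$ into $m$ equal intervals. Starting from the left, group them into $b$ blocks, each made of $L$ cells of $k$ intervals. Fewer than $kL$ intervals are left over.

For $1\le l\le L$, re-divide the $l$th cell of every block into $k-1$ equal intervals. Call the resulting set of interior nodes $V^{(l)}$. It cuts $[0,1]$ into $m'$ intervals, and $U_l=(V^{(l)})^d$ is an $(\varepsilon,m)$-grid.

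Let $A_l$ be the set of points of $G_m$ that have a coordinate interior to one of these re-divided cells. Then $G_m\setminus A_l\subset U_l$, and each point lies in at most $d$ of the sets $A_l$. Let $v$ be a unit eigenvector for $\lambda(G_m)$, and choose $l$ with $\sum_{x\in A_l}v_x^2\le d/L$.

Take data $a=v$ on $G_m\setminus A_l$ and $a=0$ on the rest of $U_l$. By Lemma 1(i), their interpolant $p$ satisfies

$$\sum_{x\in G_m}v_xp(x)\ge1-\frac dL-B\Big(\frac dL\Big)^{1/2}\ge\frac12 .$$

Lemma 2 gives $\lambda(G_m)\ge\lambda(U_l)/4$.

*Step 2: sliding.* Write the $i$th node of $V^{(l)}$ as $(i+\theta_i)/m$, and note that $i/m'=(i+ib/m')/m$. We claim that $|\theta_i-ib/m'|\le2$.

Put $P=kL-1$, so that $m'=bP+R$ with $0\le R\le P$. Both $\theta_i$ and $ib/m'$ are non-decreasing in $i$, and both equal $b$ at $i=m'$. At $i=jP$ with $0\le j\le b$, we have $\theta_i=j$ and $ib/m'=j-jR/m'\in[j-1,j]$. The claim follows.

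Move the nodes of $U_l$ linearly to those of $G_{m'}$ in $T$ equal steps. Every intermediate set is an $(\varepsilon,m)$-grid, because its gaps are convex combinations of numbers in $[1/m,(1+\varepsilon)/m]$. Each step moves a node by at most $t/m$, where $t=2/T$ and $Bt^\gamma\le\frac12$.

For two consecutive grids $U,U'$, let $v$ be a unit eigenvector for $\lambda(U')$ and take $a_u=v_{u'}$. Lemma 1(ii) gives $\sum_uv_{u'}p(u')\ge\frac12$, so Lemma 2 applies. Combining all steps,

$$\lambda(G_m)\ge4^{-(T+1)}\lambda(G_{m'}).$$

*Step 3: iteration.* We have $m/2\le m'\le(1-\frac1{2kL})m$. Given $m\ge n\ge m_1$, repeat Steps 1 and 2 until the index is at most $n$. This takes at most $2kL\log(2m/n)$ rounds. With $\tau=2kL(T+1)\log4$ we obtain

$$\lambda(G_m)\ge\Big(\frac n{2m}\Big)^\tau\lambda(G_{n'})\quad\text{for some } n'\in[n/2,n].\tag{4}$$

Taking $n=m_1$ proves (a).

*Step 4: smoothness.* Let $v$ be the coefficient vector of an $r$th finite difference along one axis of $G_m$. Then $|v|\ge1$. If $K\in C^{2r}$, then $v^\top K_{G_m}v=O(m^{-2r})$. By (a) this requires $2r\le\tau$, which proves (b).

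*Step 5: saturation.* Here we use the comparison of two designs that is familiar from [12, 16]. Let $c_m$ be the coefficient vector of $f_{G_m}$. The grids $G_m$ and $G_{m+1}$ are disjoint, and their union $W$ lies in $G_{m(m+1)}$. Hence $\lambda(W)\ge cm^{-2\tau}$.

The matrix $K_W$ maps $(c_m,-c_{m+1})$ to $(f_{G_m}-f_{G_{m+1}})|_W$, whose Euclidean norm is $O(m^{d/2-s})$. Therefore $\|c_m\|_{\ell_1}=O(m^{2\tau+d-s})$, which tends to zero. For each $x$ the function $K(x,\cdot)$ is bounded, so $f(x)=\lim_m f_{G_m}(x)=0$. ∎

**Corollary 1.** *For every kernel, the set of orders $\alpha$ at which Assumption 1 holds is bounded above. For a $C^\infty$ kernel this set is empty.*

*Proof.* Suppose the set is non-empty, and take $\tau$ from Theorem 1. Optimality at order $\alpha$ gives $\|f-f_{G_m}\|_\infty=O(m^{\beta-\alpha})$ for $f\equiv1$. Part (c) then gives $\alpha\le\beta+2\tau+d$. The second claim is part (b). ∎

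The failure affects the CF estimator itself, and not only the bound in Eqn. 3.

**Corollary 2.** *Let $K$ be any kernel and let $\alpha$ be sufficiently large; if $K$ is $C^\infty$, let $\alpha\ge\beta$ be arbitrary. Then there are*

- *a function $f\in H^\alpha$,*
- *$(\varepsilon_j,m_j)$-grids $U_j$ with $\varepsilon_j\to0$ and $m_j\to\infty$, and*
- *rules $Q_j$ with real weights, at most $3m_j^d$ nodes, and the optimal error $e(Q_j)=O(m_j^{-\beta})$,*

*for which the CF estimators satisfy $\limsup_j m_j^{\alpha}|E_j[f]-I[f]|=\infty$.*

*Proof.* By Corollary 1 there are $(1/j,m_j)$-grids $U_j$ with $m_j\ge j$ and $\Lambda_\alpha(U_j,m_j)>j$. Choose $\nu_j$ witnessing this inequality.

By (F1), the rule $Q_j^0$ on $G_{m_j}$ with optimal weights for $H^\beta$ has $e(Q^0_j)=O(m_j^{-\beta})$. The same is true of the two rules $Q_j^0\pm m_j^{-\beta}\nu_j$. Their CF errors differ by $2m_j^{-\beta}\nu_j(f-f_{U_j})$. One of the two error functionals therefore has norm at least $jm_j^{-\alpha}$ on $H^\alpha$. Choose that rule as $Q_j$, and apply the uniform boundedness principle. ∎

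*Remark:* It is observed in [7] that assuming too much smoothness increases the rate constant. Theorem 1 shows that this happens for every kernel. If $K$ is optimal at a large order $\alpha'$, its constant $\Lambda$ at a fixed order $\alpha$ is at least a constant multiple of $(\alpha')^{\gamma/(2\gamma+1)}$.

**Choice of Kernel.** The proof above uses one kernel at all scales. We now show that the obstruction disappears if the kernel may depend on $h$. The difficulty is at the boundary of the cube, where we need a form of (F1) that covers all orders with a single constant. Inequalities for infinitely smooth functions are given in [10]. The one below allows rough and smooth components in the same function.

**Lemma 3.** *Let $0<h\le1$, and let $G\in H^\beta(\mathbb R^d)$ vanish on a set $U\subset\Omega$ with $h(U)\le h$. Then*

$$\|G\|_\beta^2\le C(d,\beta)\,A^2,\qquad A^2:=\int\langle\omega\rangle^{2\beta}e^{-(h\langle\omega\rangle)^{-1/5}}|\hat G(\omega)|^2\,d\omega .$$

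*Proof.* We borrow the function used in Stein's extension theorem [13, Ch. VI, §3.2], namely

$$\zeta(r)=\frac e{\pi r}\operatorname{Im}\exp\big(-e^{-i\pi/4}(r-1)^{1/4}\big),\qquad r\ge1 .$$

It has integral one, and $\int_1^\infty r^k\zeta(r)\,dr=0$ for all integers $k\ge1$. Take $\eta\in C_c^\infty(1,2)$ with integral one, and put $\varphi(r)=\int_1^\infty\zeta(u)\eta(r/u)\,du/u$. Then $\varphi$ is smooth, is supported in $[1,\infty)$ and has the same moments as $\zeta$. Each of its derivatives is $O(e^{-cr^{1/4}})$.

Taylor's formula gives, for every $k\ge1$,

$$\Big|1-\int e^{i\xi r}\varphi(r)\,dr\Big|\le\frac{|\xi|^k}{k!}\int r^k|\varphi(r)|\,dr\le(Ck^3|\xi|)^k .$$

Let $\Phi(y)=\prod_i\varphi(y_i)$ and $\mu(\xi)=\int e^{i\xi\cdot y}\Phi(y)\,dy$. Optimising over $k$ gives

$$|1-\mu(\xi)|\le Ce^{-c|\xi|^{-1/3}}.\tag{5}$$

Let $L\ge1$ be a constant to be chosen. If $h>1/L$, the exponential weight in $A$ is bounded below and the lemma is immediate. Otherwise put $\delta=Lh\le1$ and $PG(x)=\int G(x+\delta y)\Phi(y)\,dy$. We bound the three terms of

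$$G=(G-PG)+P(1_\Omega G)+P(1_{\Omega^c}G)$$

on the subcube $\Omega'=[0,\frac23]^d$.

For the first term, Eqn. 5 gives $|1-\mu(\delta\omega)|^2\le C_Le^{-(h\langle\omega\rangle)^{-1/5}}$. Hence $\|G-PG\|_{\beta,\mathbb R^d}\le C_LA$.

For the second term, the rapid decay of $\mu$ and (F1) give

$$\|P(1_\Omega G)\|_{\beta,\mathbb R^d}\le C\delta^{-\beta}\|G\|_0\le CL^{-\beta}\|G\|_\beta,$$

with $C$ independent of $L$.

For the third term, let $x\in\Omega'$ and $y\in\operatorname{supp}\Phi$. Then $x+\delta y\notin\Omega$ only if $\delta|y|_\infty>\frac13$. On $\Omega'$ we may therefore replace $\Phi(y)$ by $\Phi(y)(1-\chi(\delta y))$, where $\chi$ is a fixed smooth function supported in $[-\frac13,\frac13]^d$ and equal to one near the origin. This modified function, and its derivatives up to order $\lceil\beta\rceil$, have $L^1$ norm at most $Ce^{-c\delta^{-1/4}}$. So on $\Omega'$ the third term agrees with a function whose $H^\beta(\mathbb R^d)$ norm is at most

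$$C\delta^{-\beta}e^{-c\delta^{-1/4}}\|G\|_{0,\mathbb R^d}\le C\delta^{-\beta}e^{-c\delta^{-1/4}}e^{h^{-1/5}}A\le C_LA .$$

The same argument, with reflected $\Phi$, applies to the subcube of side $\frac23$ at each vertex of $\Omega$. A fixed smooth partition of unity then gives

$$\|G\|_\beta\le C_LA+C_0L^{-\beta}\|G\|_\beta,$$

with $C_0$ independent of $L$. Choose $L$ so that $C_0L^{-\beta}\le\frac12$. ∎

For $0<h\le1$, put $J=\lceil\log_2(1/h)\rceil$ and $j_+=\max(j,0)$, and define

$$K_h(x,y)=\sum_{j=-\infty}^{J}2^{(2\beta-d)j+j_+^2}\exp\Big(-\frac{|x-y|^2}{2\cdot4^jh^2}\Big).\tag{6}$$

Sums of kernels over scales are well known [8]. The essential feature here is the super-geometric growth of the weights on the scales above $h$. Each term can be integrated over $\Omega$ using the error function, so $I[f_U]$ is an explicit, geometrically convergent series.

**Theorem 2.** *Let $U\subset\Omega$ be any finite set with $h(U)\le h\le1$, and let $f_U$ be the interpolant for $K_h$. Then, simultaneously for all $\alpha\ge\beta$ and $f\in H^\alpha$,*

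$$\|f-f_U\|_\beta\le C(d,\beta)\,2^{\alpha+(\alpha-\beta)^2/2}\,h^{\alpha-\beta}\|f\|_\alpha .$$

*Proof.* Up to a constant factor, the spectral density of $K_h$ is

$$\sigma(\omega)=\sum_{j\le J}2^{2\beta j+j_+^2}e^{-4^jh^2|\omega|^2/2}.$$

Put $t=h\langle\omega\rangle$. We claim that

$$e^{-1/2}2^{-(\alpha-\beta)^2}(2t)^{-2\alpha}\le\sigma(\omega)\le Ct^{-2\beta}e^{t^{-1/5}}.\tag{7}$$

For the lower bound, keep only the term with $\frac12<2^jt\le1$. It has $j\le J$ because $t\ge h$. Then use $2\beta j+j_+^2\ge2\alpha j-(\alpha-\beta)^2$.

For the upper bound, note that $2^jh\le2$, so replacing $h|\omega|$ by $t$ changes each term by at most a factor $e^2$. Moreover,

$$j_+^2\log2\le C+2^{j/10}\le C+(2^jt)^{1/5}+t^{-1/5}.$$

The sum $\sum_{j\in\mathbb Z}(2^jt)^{2\beta}\exp\big((2^jt)^{1/5}-(2^jt)^2/2\big)$ is bounded uniformly in $t$. This proves Eqn. 7.

Let $F$ be an extension of $f$ with $\|F\|_{\alpha,\mathbb R^d}=\|f\|_\alpha$. Apply Lemma 3 to $F-F_U$, and then the upper bound in Eqn. 7, Eqn. 2, and the lower bound in Eqn. 7. This gives

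$$\|f-f_U\|_\beta\le Ch^{-\beta}\mathcal N(F-F_U)\le Ch^{-\beta}\mathcal N(F)\le C\,2^{\alpha+(\alpha-\beta)^2/2}h^{\alpha-\beta}\|f\|_\alpha .\qquad∎$$

**Corollary 3.** *Use $K_h$ on any $O(N)$ training points with $h(U)\le h=O(N^{-1/d})$. If $Q$ is an optimal $N$-point rule for $H^\beta$, the CF error is $O(N^{-\alpha/d})$ on $H^\alpha$ for every $\alpha\ge\beta$. If $Q$ is an optimal randomised rule for $H^\beta$, the root mean square error is $O(N^{-\alpha/d-1/2})$ for every $\alpha\ge\beta$. The estimator is unbiased whenever $Q$ is.*

*Proof.* Apply the error bound of $Q$ to the fixed function $f-f_U$, and use Theorem 2. ∎

**Theory: Radial Kernels.** For radial kernels, Theorem 1 and Lemma 3 together give an exact converse to the escape theorem. The next two results are proved in the Supplement.

**Theorem 3.** *Let $\alpha\ge\beta$. Let $K$ have spectral density $S(\langle\omega\rangle)$, where $S>0$ and $r^{2\alpha}S(r)$ is non-increasing on $[1,\infty)$. The following are equivalent:*

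*(i) Assumption 1 holds at order $\alpha$.*

*(ii) $\inf_{r\ge1}S(2r)/S(r)>0$.*

*(iii) For every $\rho$, Eqn. 1 holds uniformly over all $U$ with $h(U)\le1$ and mesh ratio at most $\rho$.*

The last result shows that the unbounded factor in Corollary 2 cannot be given any prescribed rate of growth.

**Theorem 4.** *Let $\vartheta(h)\to\infty$ as $h\to0$. There is a fixed radial $C^\infty$ kernel such that, for all $\alpha\ge\beta$ and $\rho\ge1$,*

$$\|f-f_U\|_\beta\le C_{\alpha,\rho}\,\vartheta(h)\,h^{\alpha-\beta}\|f\|_\alpha$$

*whenever $U$ has mesh ratio at most $\rho$ and $h=h(U)$ is sufficiently small, depending on $\rho$.*

## 4 Examples

**Kernels of Finite Order:** Matérn kernels have $S(r)=r^{-2\alpha_U}$, so Theorem 3 recovers the known range $\beta\le\alpha\le\alpha_U$. It also covers densities whose rate of decay oscillates between two powers. Corollary 1 needs no radial structure. It therefore applies to the tensor-product Wendland kernels used in [7], and to non-stationary kernels.

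**Smooth Kernels:** Gaussian and inverse multiquadric kernels with a fixed length-scale are optimal at no order. Analyticity is not the cause, since the same holds for $S(r)=r^{-2\beta}e^{-(\log r)^2}$ and for every other $C^\infty$ kernel.

**Gaussian Processes:** The interpolant $f_U$ is the posterior mean of a centred Gaussian process given exact observations. So no single centred Gaussian prior whose covariance is a kernel in our sense gives Eqn. 1 for all orders. The prior with covariance $K_h$ does, although none of its parameters is fitted to the function values.

## 5 Discussion

The upper bound on smoothness in [7] cannot be removed by a better choice of fixed kernel. The price of insisting on one kernel for all orders is an unbounded factor, which can be made to grow arbitrarily slowly. Letting the kernel depend on the fill distance removes this factor and the mesh ratio together.

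The negative results have limits. They use the norm $H^\beta$ with $\beta>d/2$, which is the norm required by Eqn. 3, and we do not know whether Corollary 1's bound on the order persists for $L^2$ error alone. They use slightly perturbed grids, so they do not exclude a kernel tailored to one sequence of designs. The rules in Corollary 2 need not have equal weights.

On the positive side, Theorem 2 concerns exact arithmetic. The weights in Eqn. 6 span a very wide range, and we have not studied a stable implementation or run numerical experiments.

## Supplementary Text

Both proofs replace $f$ by a smooth function with the same data, as in [2, 5].

**Lemma 4.** *Let $f\in H^\alpha$ with $\alpha\ge\beta$, and let $q=q(U)\le1$. There is a function $F^q$ on $\mathbb R^d$, equal to $f$ on $U$, such that*

$$\|f-F^q\|_\beta\le Cq^{\alpha-\beta}\|f\|_\alpha,\qquad\|F^q\|_{s,\mathbb R^d}\le A_s\,q^{-(s-\alpha)_+}\|f\|_\alpha\quad(s\ge0).$$

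*The constants $C$ and $A_s\ge1$ do not depend on $\alpha$, $f$ or $U$.*

*Proof.* Let $F$ be a minimal $H^\alpha$ extension of $f$, and let $\tilde F$ be its part with frequencies $|\omega|\le1/q$. Then

$$\|\tilde F\|_{s,\mathbb R^d}\le2^{s/2}q^{-(s-\alpha)_+}\|f\|_\alpha,\qquad \|F-\tilde F\|_{r,\mathbb R^d}\le q^{\alpha-r}\|f\|_\alpha\quad(r=0,\beta).$$

By (F2) with $m=\sqrt d/q$, the vector $a=(F-\tilde F)|_U$ satisfies $|a|\le Cq^{\alpha-d/2}\|f\|_\alpha$. Let $F^q$ be $\tilde F$ plus the function in (F3) with these values. ∎

**Proof of Theorem 3.** The implication (iii) ⇒ (i) is immediate.

*(ii) ⇒ (iii).* Put $h=h(U)$ and $t=h\langle\omega\rangle$, and normalise the density as $\sigma=S(\langle\omega\rangle)/S(1/h)$. By monotonicity and (ii), there is an integer $k\ge\alpha$ such that

$$c\min(t^{2\alpha},t^{2k})\le1/\sigma\le C(t^{2\alpha}+t^{2k}).$$

The left side is at least a constant multiple of $t^{2\beta}e^{-t^{-1/5}}$. Since $F^q$ and $f$ have the same interpolant, Lemma 3 and Eqn. 2 give

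$$\|F^q-f_U\|_\beta\le Ch^{-\beta}\mathcal N(F^q).$$

The upper bound on $1/\sigma$ and Lemma 4 give $\mathcal N(F^q)\le C\rho^{k-\alpha}h^\alpha\|f\|_\alpha$. Adding the bound for $\|f-F^q\|_\beta$ proves (iii).

*(i) ⇒ (ii).* Write $\lambda_m=\lambda(G_m)$ and $\kappa=1+\pi\sqrt d$. Parseval's identity on $[-\pi m,\pi m]^d$ gives $\lambda_m\ge m^dS(\kappa m)$. We deduce that

$$r^dS(r)\le C(m/r)^\tau\lambda_m\qquad(1\le r\le m).\tag{8}$$

For $r\ge\kappa m_1$, this follows by inserting the Parseval bound into Eqn. 4 with $n=\lfloor r/\kappa\rfloor$. For smaller $r$ it follows from Theorem 1(a).

Fix an integer $k>\tau/2$. For large $m$, testing the Gram matrix with a $k$th finite difference gives

$$\lambda_m\le C\int\min(1,\langle\omega\rangle/m)^{2k}S(\langle\omega\rangle)\,d\omega .$$

Apply Eqn. 8 on dyadic shells. The region $\langle\omega\rangle\le\delta m$ then contributes at most $C\delta^{2k-\tau}\lambda_m$, and we fix $\delta\in(0,1)$ so that this is at most $\lambda_m/2$. The remaining region contributes at most $Cm^dS(\delta m)$, because $r^{2\alpha}S(r)$ is non-increasing and $2\alpha>d$. Hence $\lambda_m\le Cm^dS(\delta m)$.

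Eqn. 8 with $r=\delta m/4$ now gives $S(\delta m/4)\le CS(\delta m)$ for all large $m$. Given a large $r$, choose an integer $m\in[2r/\delta,4r/\delta]$. Monotonicity gives $S(r)\le CS(2r)$. For bounded $r$ the same holds because $S$ is positive and monotone. ∎

**Proof of Theorem 4.** Let $k_0=\lceil\beta\rceil$. For integers $k\ge k_0$, let $D_k\ge1$ be a constant in (F1) for $(r,s)=(\beta,k)$. Choose $1\ge q_{k_0+1}>q_{k_0+2}>\cdots$, tending to zero, such that

$$\vartheta(h)\ge2^kA_kD_k\,k!\qquad\text{for all }h\le\sqrt{q_k}.$$

Put $p_k=\prod_{k_0<i\le k}q_i^2$ and $b_k=2^{-k}A_k^{-2}p_k$. Define the kernel by

$$1/\sigma(\omega)=\sum_{k\ge k_0}b_k\langle\omega\rangle^{2k}.$$

The series converges everywhere, and $\sigma$ decays faster than any power. The kernel is therefore radial and $C^\infty$.

Let $h=h(U)\le\min(q_{k_0+1},\rho^{-2})$, and put $q=q(U)\le h$. The sequence $p_kq^{-2k}$ is largest at $n=\max\{k:q_k\ge q\}$. By Lemma 4,

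$$\mathcal N(F^q)^2\le\|f\|_\alpha^2\sum_{k\ge k_0}2^{-k}p_kq^{-2(k-\alpha)_+}\le C_\alpha\,p_nq^{2\alpha-2n}\|f\|_\alpha^2 .$$

Here the terms with $k<\alpha$ are absorbed because $p_nq^{2\alpha-2n}\ge p_{\lceil\alpha\rceil}$.

By Eqn. 2 we have $b_n\|F^q-f_U\|_n^2\le\mathcal N(F^q)^2$. Applying (F1),

$$\|F^q-f_U\|_\beta\le C_\alpha2^{n/2}A_nD_n\,h^{n-\beta}q^{\alpha-n}\|f\|_\alpha\le C_\alpha2^{n/2}A_nD_n\,\rho^n\,h^{\alpha-\beta}\|f\|_\alpha .$$

Now $\rho^n\le e^\rho n!$ and $h\le\rho q\le\sqrt q\le\sqrt{q_n}$. The prefactor is therefore at most $C_\alpha e^\rho\vartheta(h)$. Adding the bound for $\|f-F^q\|_\beta$ from Lemma 4 completes the proof. ∎
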